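# Deterministic query complexity of beating $1-e^{-\gamma}$ when the submodularity ratio exceeds the generic ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximization of a monotone set function on $n$ elements under a cardinality constraint $k$. The function has generic submodularity ratio at least $\gamma$ and Das–Kempe submodularity ratio at least $\beta$, where $0<\gamma<\beta<1$ are known constants. Threshold algorithms approach the ratio $1-e^{-\gamma}$ with nearly linearly many value queries, while the greedy algorithm reaches $1-e^{-\beta}$ with $O(nk)$ queries. We ask what it costs a deterministic algorithm to exceed $1-e^{-\gamma}$ by $\epsilon$, for $\epsilon$ below a constant depending on $\gamma$ and $\beta$. Our first result is an algorithm that does so with $O(\epsilon^2nk+n/\epsilon)$ queries. In particular, $O(nk^{1/3})$ queries give a ratio strictly above $1-e^{-\gamma}$. The second result is a lower bound. For large $k$, $n\ge k^{12}$ and $\epsilon\ge k^{-1/2}$, every deterministic algorithm needs $\Omega\big(\epsilon^2nk/(\log n\log\frac1\epsilon)\big)$ queries. The two bounds agree up to these logarithmic factors when $\epsilon\ge k^{-1/3}$.

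**Keywords** Nonsubmodular function · Cardinality constraint · Deterministic algorithm · Query complexity

## 1 Introduction

Let $N=\{1,\dots,n\}$ and $f:2^N\to\mathbb R$. We call $f$ *normalized* if $f(\emptyset)=0$, and *monotone* if $f(S)\le f(T)$ for $S\subseteq T$. For any set function we write $f_S(T)=f(S\cup T)-f(S)$ and $f_S(j)=f_S(\{j\})$. The function is *submodular* if $f_S(j)\ge f_T(j)$ whenever $S\subseteq T$ and $j\notin T$. We consider

$$\textbf{Problem (1)}:\quad \max\{f(S):\ |S|\le k,\ S\subseteq N\},$$

where $1\le k\le n$ and $f$ is normalized, monotone and given by a value oracle. The optimal value is denoted by $\mathrm{OPT}$. An algorithm may query sets of any size, and its cost is the number of queries.

### 1.1 Cardinality constraint

For submodular $f$, the greedy algorithm has ratio $1-1/e$ and makes $O(nk)$ queries (Nemhauser et al. 1978). Polynomially many queries cannot give a better constant (Nemhauser and Wolsey 1978). The ratio $1-1/e-\epsilon$ is much cheaper. Badanidiyuru and Vondrák (2014) obtained it with $O(\frac n\epsilon\log\frac n\epsilon)$ queries by decreasing thresholds. Kuhnle (2021) and Li et al. (2022) made the dependence on $n$ linear, and Mirzasoleiman et al. (2015) gave a randomized algorithm with $O(n\log\frac1\epsilon)$ queries.

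Removing the $\epsilon$ has a price for deterministic algorithms. A recent preprint (arXiv:2612.21633, Theorem 18) proves that the exact ratio $1-1/e$ needs $\Omega(n^{4/3})$ queries when $k=\lfloor n^{2/3}\rfloor$.

### 1.2 Submodularity ratio

Two parameters are commonly used for nonsubmodular functions. The *submodularity ratio* of Das and Kempe (2011) compares the gain of a set with the gains of its elements. The *generic submodularity ratio*, or diminishing-return ratio, limits how much a marginal gain can grow (Lehmann et al. 2006; Kuhnle et al. 2018; Nong et al. 2020). The second is never larger than the first, and it can be much smaller. We denote lower bounds on them by $\beta$ and $\gamma$, respectively.

The greedy algorithm has ratio $1-e^{-\beta}$ (Das and Kempe 2011). Randomized sampling gives $1-e^{-\beta}-\epsilon$ with $O(n\log\frac1\epsilon)$ queries (Khanna et al. 2017). The fast deterministic algorithms depend on $\gamma$. Kuhnle et al. (2018) obtained $1-e^{-\gamma\beta}-\epsilon$, together with an instance-dependent refinement, and Liu and Hu (2022) gave the ratio $1-e^{-\gamma}-\epsilon$. If only $\gamma$ is assumed, no polynomial-time algorithm achieves $1-e^{-\gamma}+\epsilon$ for constant $\epsilon>0$ (Harshaw et al. 2019, Theorem 12).

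**Table 1** Previous results for Problem (1)

| Type | Approximation ratio | Query complexity | Reference |
|---|---|---|---|
| Deterministic | $1-e^{-\beta}$ | $O(nk)$ | Das and Kempe (2011) |
| Randomized | $1-e^{-\beta}-\epsilon$ | $O(n\log\frac1\epsilon)$ | Khanna et al. (2017) |
| Deterministic | $1-e^{-\gamma\beta}-\epsilon$ | nearly linear | Kuhnle et al. (2018) |
| Deterministic | $1-e^{-\gamma}-\epsilon$ | $O(\frac n\epsilon\log\frac n\epsilon)$ | Liu and Hu (2022) |

Our question comes from the proof of Liu and Hu. After their Claim 1, it uses only the Das–Kempe inequality, so it appears to give $1-e^{-\beta}-\epsilon$ at nearly linear cost. However, that claim treats a rejected marginal gain as an upper bound on later gains, which may fail when $\gamma<1$. Their stated ratio is still correct, provided that the threshold is multiplied by $1-\epsilon$ rather than by the printed factor $(1-\epsilon)/\gamma$; see Claim 2(a) below. This leaves the following question.

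*When $\beta>\gamma$, how many queries does a deterministic algorithm need to exceed $1-e^{-\gamma}$ by $\epsilon$?*

The obvious method performs $\Theta(\epsilon k)$ exact greedy steps and then switches to thresholds. Those steps cost $\Theta(\epsilon nk)$ queries. We show that the right dependence on $\epsilon$ is quadratic.

### 1.3 Our result

Let $\mathcal F(\gamma,\beta)$ be the class of normalized monotone functions with generic submodularity ratio at least $\gamma$ and submodularity ratio at least $\beta$. Throughout, $0<\gamma<\beta<1$ are fixed, and hidden constants depend only on them.

**Theorem 1** *Let $\epsilon_1=\gamma(1-\sqrt{\gamma/\beta})/(2e)$ and $0<\epsilon\le\epsilon_1$. There is a deterministic algorithm which, given $\gamma$ and $\beta$, is a $(1-e^{-\gamma}+\epsilon)$-approximation for Problem (1) on $\mathcal F(\gamma,\beta)$ and makes $O(\epsilon^2nk+n/\epsilon)$ queries.*

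**Theorem 2** *There are $\epsilon_2>0$ and $k_0$, depending only on $\gamma$ and $\beta$, with the following property. If $k\ge k_0$, $n\ge k^{12}$ and $k^{-1/2}\le\epsilon\le\epsilon_2$, then every deterministic $(1-e^{-\gamma}+\epsilon)$-approximation algorithm for Problem (1) on $\mathcal F(\gamma,\beta)$ makes*

$$\Omega\Big(\frac{\epsilon^2nk}{\log n\,\log(1/\epsilon)}\Big)$$

*queries in the worst case.*

**Table 2** Results in this paper, for deterministic algorithms and small $\epsilon$

| Approximation ratio | Query complexity | Range |
|---|---|---|
| $1-e^{-\gamma}+\epsilon$ | $O(\epsilon^2nk+n/\epsilon)$ | all $k\le n$ |
| $1-e^{-\gamma}+\epsilon_1k^{-1/3}$ | $O(nk^{1/3})$ | all $k\le n$ |
| $1-e^{-\gamma}+\epsilon$ | $\Omega\big(\epsilon^2nk/(\log n\log\frac1\epsilon)\big)$ | $k\ge k_0$, $n\ge k^{12}$, $\epsilon\ge k^{-1/2}$ |

For $\epsilon\ge k^{-1/3}$ the term $\epsilon^2nk$ dominates in Theorem 1. In that range, and under the assumptions of Theorem 2, $q$ queries buy an improvement of order $\sqrt{q/(nk)}$, up to logarithmic factors. In particular, $1-e^{-\gamma}$ is the limiting ratio of deterministic algorithms with nearly linearly many queries, however close the constant $\beta$ is to 1. We do not remove the logarithmic gap, and we do not determine the complexity for $\epsilon<k^{-1/3}$ or $n<k^{12}$.

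The algorithm builds on the thresholds of Badanidiyuru and Vondrák (2014), and its estimate of $\mathrm{OPT}$ is adapted from Kuhnle (2021) and Li et al. (2022). The new step is to rescan one small block of elements at a time.

The closest earlier adversary is that of arXiv:2612.21633. It also answers queries in batches with a level shift between batches, and chooses the optimal set last. Smoothing a minimum of shifted affine functions is a device from convex optimization (Guzmán and Nemirovski 2015). The shape of our function near its optimum follows the classical hard instances (Nemhauser and Wolsey 1978; Harshaw et al. 2019). The main difficulty here is to keep the generic ratio at least $\gamma$ while conceding only $O(\epsilon)$ in value.

## 2 Preliminary

**Definition 1** A monotone function $f$ has *generic submodularity ratio at least $\gamma$* if $f_S(j)\ge\gamma f_T(j)$ for all $S\subseteq T$ and $j\notin T$.

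**Definition 2** A monotone function $f$ has *submodularity ratio at least $\beta$* if $\sum_{j\in T}f_S(j)\ge\beta f_S(T)$ for all disjoint $S$ and $T$.

**Lemma 1** *Let $f\in\mathcal F(\gamma,\beta)$ and let $S,T$ be disjoint.*

*(a) If $S_j\subseteq S$ for each $j\in T$, then $f_S(T)\le\frac1\gamma\sum_{j\in T}f_{S_j}(j)$.*

*(b) $f_S(T)\le f(T)/\gamma$.*

*(c) $\min\{f,M\}\in\mathcal F(\gamma,\beta)$ for every constant $M\ge0$.*

*Proof* For (a) and (b), add the elements of $T$ one at a time and apply Definition 1 to each gain. For (c), the gain of $T$ at $S$ in the truncated function is $\min\{f_S(T),c(S)\}$, where $c(S)=\max\{M-f(S),0\}$. Definition 1 is preserved because $c$ is nonincreasing. Definition 2 is preserved because $\sum_j\min\{a_j,c\}\ge\min\{\sum_ja_j,c\}$ for $a_j,c\ge0$. ∎

**Lemma 2** (Soft minimum) *Let $\mathcal P$ be a finite family of set functions, let $\sigma>0$, and put*

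$$g(X)=-\frac1\sigma\ln\sum_{p\in\mathcal P}e^{-\sigma p(X)}.$$

*Let $E_X$ denote expectation when $p$ is drawn with probability proportional to $e^{-\sigma p(X)}$. Then $g\le p$ for all $p\in\mathcal P$, and:*

*(a) $g_X(T)=-\frac1\sigma\ln E_X\,e^{-\sigma p_X(T)}\le E_X\,p_X(T)$;*

*(b) $\min_pp_X(j)\le g_X(j)\le\max_pp_X(j)$;*

*(c) if $p_X(j)\in[0,1]$ for all $p$, then $g_X(j)\ge E_X\,p_X(j)-\sigma/2$.*

*Proof* The bound $g\le p$ and the identity in (a) follow from the definition, and the identity gives (b). The inequality in (a) is Jensen's inequality. For (c), use $e^{-\sigma z}\le1-\sigma z+\sigma^2/2$ on $[0,1]$ and $\ln(1+z)\le z$. ∎

**Lemma 3** (Separation) *Let $\mathcal X$ be a family of at most $m$ sets, each of size at most $K$, and let $r\ge1$. There is a set $B$ with $|B|\le(r+1)m$ such that $\mathcal C=\{\emptyset\}\cup\{X\setminus B:X\in\mathcal X\}$ satisfies:*

*(a) $|Q\triangle Q'|>r$ for all distinct $Q,Q'\in\mathcal C$;*

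*(b) each element lies in at most $K$ members of $\mathcal C$.*

*Proof* Start with the set $B$ of elements lying in more than $K$ members of $\mathcal X$. There are at most $m$ of them, and (b) holds from now on. While (a) fails for some $Q$ and $Q'$, add $Q\triangle Q'$ to $B$. Each step adds at most $r$ elements and decreases $|\mathcal C|$, so there are at most $m$ steps. ∎

## 3 The algorithm

We split $N$ into $\ell$ blocks. After each threshold pass, we rescan each block for elements that beat the threshold by a constant factor. If this succeeds $k/\ell$ times, those elements provide the improvement. Otherwise, the block holding the largest share of the optimum is found to contain only small gains, all at the same set $S$. The submodularity ratio then gives a better bound on $\mathrm{OPT}$.

Fix an integer $\ell\ge1$ and put

$$\lambda=\sqrt{\beta/\gamma},\qquad \tau=1-\frac1\lambda,\qquad \eta=\frac{\tau}{4\ell}.$$

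Note that $1+\tau\le\lambda$ and $\gamma\lambda\le1$.

**Algorithm 1** Block Rescanning Threshold Algorithm

```
Input: f, k, γ, β, ℓ.
Output: A set S ⊆ N with |S| ≤ k.
A ← ∅
for all j ∈ N do
    if f_A(j) ≥ f(A)/k then A ← A ∪ {j}
Γ ← f(A); if Γ = 0 then return ∅
Partition N into blocks N_1, ..., N_ℓ of size at most ⌈n/ℓ⌉
S ← ∅; b ← 0          (return S as soon as |S| = k)
for (w ← 2Γ/(γk); w ≥ γ²Γ/(8k); w ← (1−η)w) do
    for all j ∈ N \ S do
        if f_S(j) ≥ w then S ← S ∪ {j}
    for i = 1, ..., ℓ do
        while b < k/ℓ and some j ∈ N_i \ S has f_S(j) ≥ λw do
            S ← S ∪ {j}; b ← b + 1
return S
```

We call an iteration of the loop over $w$ a *phase*. Let $O$ be an optimal solution with $|O|=k$, and fix a block $P$ with $|O\cap P|\ge k/\ell$.

**Claim 1** $\gamma\Gamma/2\le\mathrm{OPT}\le2\Gamma/\gamma$.

*Proof* Every $j\notin A$ had gain less than $\Gamma/k$ at a subset of $A$. By Lemma 1(a), $\mathrm{OPT}\le\Gamma+\Gamma/\gamma$.

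If $|A|\le k$, then $\mathrm{OPT}\ge\Gamma$. Otherwise let $A'$ consist of the last $k$ elements added to $A$. Then $\Gamma\ge(1+1/k)^kf(A\setminus A')\ge2f(A\setminus A')$. By Lemma 1(b), $f(A')\ge\gamma f_{A\setminus A'}(A')\ge\gamma\Gamma/2$. ∎

We may therefore assume $\Gamma>0$.

**Claim 2** *Suppose that every $j\notin S$ has $f_{S_j}(j)<w$ for some $S_j\subseteq S$.*

*(a) $\mathrm{OPT}-f(S)\le kw/\gamma$.*

*(b) If also $f_S(j)<\lambda w$ for every $j\in P\setminus S$, then $\mathrm{OPT}-f(S)\le(1-\tau/\ell)\,kw/\gamma$.*

*Proof* Part (a) follows from monotonicity and Lemma 1(a). For (b), add $O\cap P$ first and use Definition 2. Then add $O\setminus P$ and use Lemma 1(a). Since $\lambda/\beta=(1-\tau)/\gamma$, we get

$$f_S(O)\le|O\cap P|\frac{\lambda w}{\beta}+|O\setminus P|\frac w\gamma=\frac w\gamma\big(k-\tau|O\cap P|\big).$$

The claim follows from $|O\cap P|\ge k/\ell$. ∎

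**Claim 3** *Algorithm 1 has approximation ratio at least $1-\exp\big(-\gamma(1+\frac{\tau}{2\ell})\big)$.*

*Proof* Let $\Delta=\mathrm{OPT}-f(S)$ for the current set $S$. This quantity is nonnegative and never increases. Call the run *exhausted* if $b\ge k/\ell$ at its end. We first show that, throughout a phase with threshold $w$,

$$w\ge(1-\eta)\gamma\,\Delta/k,\tag{1}$$

and that, if the run is not exhausted,

$$w\ge(1-\eta)\gamma(1+\tau/\ell)\,\Delta/k.\tag{2}$$

In the first phase $w\ge\mathrm{OPT}/k$ and $\gamma(1+\tau)\le1$, so both inequalities hold. A later phase follows a completed phase with threshold $w/(1-\eta)$. Claim 2(a), applied after the threshold pass of that phase, gives (1). If the run is not exhausted, the while loop for $P$ in that phase ended because no suitable element existed. Claim 2(b), applied at that moment, gives (2).

Suppose the algorithm returns $k$ elements. An insertion with gain at least $c\Delta/k$ multiplies $\Delta$ by at most $e^{-c/k}$. If the run is not exhausted, (2) applies to all $k$ insertions. If it is exhausted, (1) applies to all of them, and at least $k/\ell$ of them gain at least $\lambda w\ge(1+\tau)w$. In both cases,

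$$\Delta\le e^{-(1-\eta)\gamma(1+\tau/\ell)}\,\mathrm{OPT}\le e^{-\gamma(1+\tau/(2\ell))}\,\mathrm{OPT}.$$

Suppose it returns fewer than $k$ elements. Then the last phase was completed with $w<\gamma^2\Gamma/(6k)$, because $1-\eta\ge3/4$. Claims 1 and 2(a) give $\Delta\le\gamma\Gamma/6\le\mathrm{OPT}/3$. This suffices, since $\gamma(1+\frac\tau{2\ell})\le1$. ∎

**Claim 4** *Algorithm 1 makes $O(n\ell+nk/\ell^2)$ queries.*

*Proof* Computing $\Gamma$ takes $O(n)$ queries. There are $O(\eta^{-1}\ln(16/\gamma^3))=O(\ell)$ phases. In each phase, the threshold pass and the unsuccessful block scans take $O(n)$ queries in total. The whole run has at most $\lceil k/\ell\rceil$ successful block scans, each taking at most $\lceil n/\ell\rceil$ queries. ∎

*Proof of Theorem 1* The derivative of $1-e^{-t}$ is at least $1/e$ on $[0,1]$. Hence the ratio in Claim 3 is at least $1-e^{-\gamma}+\epsilon_1/\ell$. Take $\ell=\lfloor\epsilon_1/\epsilon\rfloor$ and apply Claim 4. ∎

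## 4 The lower bound

The adversary answers in epochs of roughly $\epsilon n$ queries and concedes only a logarithmic amount per epoch, measured in units of $1/k$. Roughly $\epsilon k$ epochs then concede $O(\epsilon)$ in total. The optimal set is planted after the algorithm has stopped.

To keep a large query cheap, some marginal gains must fall below their usual level by a constant amount. Definition 1 then forbids the affected elements from having full gain at any larger set. We arrange that such a fall affects an optimal element only when one of its few *neighbours* is present. In the planted part of the function, a neighbour partly substitutes for that element, so its gain stays reduced.

### 4.1 Notation

Define the constants

$$\sigma=\min\Big\{\frac{1-\gamma}5,\ \frac{\gamma(1-\beta)}{20}\Big\},\qquad\mu=\gamma\sigma,\qquad\kappa=\gamma\mu,\qquad\rho=1-2\sigma.$$

Let $k$ be large, $n\ge k^{12}$ and $k^{-2/3}\le\epsilon\le(\sigma-\kappa)/10$. We will rescale $\epsilon$ at the end. Put

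$$\gamma_1=\gamma+\epsilon,\qquad s=1-\sigma-\gamma_1,\qquad\zeta=\frac\epsilon4,\qquad\xi=\frac{\sigma\zeta}5,\qquad W=\frac1\sigma\ln\frac1\xi,$$

$$J=\Big\lfloor\frac{\epsilon k}W\Big\rfloor,\qquad r=\Big\lceil\frac2{\sigma\kappa}\ln\frac n\xi\Big\rceil,\qquad m=\Big\lfloor\frac{\epsilon n}{6(r+1)}\Big\rfloor,$$

$$K=k+1+\Big\lceil\frac{2k}\gamma\ln\frac1\epsilon\Big\rceil,\qquad\Lambda=\frac{5\epsilon k}{\sigma-\kappa}.$$

There will be $J$ epochs of $m$ queries, and sets larger than $K$ will carry no information. We have $\gamma_1\le1-4\sigma$, $s>\kappa$ and $\xi\le1/3$. For large $k$ we also have $\epsilon k\ge8$, $1\le W\le\epsilon k$, $2<\Lambda\le k/2$ and $K=O(k\log k)$. Moreover $Jm\le nk$, and

$$Jm-2=\Omega\Big(\frac{\epsilon^2nk}{\log n\,\log(1/\epsilon)}\Big).\tag{3}$$

### 4.2 Answering the queries

Fix a deterministic algorithm that makes at most $Jm-2$ queries and returns a feasible set. We may assume that it does so for every sequence of answers, by cutting it off otherwise. Add $\emptyset$ as its first query and its output as its last query.

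A repeated query receives its earlier answer. A query of size greater than $K$ receives the answer $1-\epsilon$. All other queries are *recorded*. They are divided, in order, into epochs $t=0,\dots,J-1$ of $m$ queries each, where the last epochs may be incomplete or empty.

When epoch $t$ ends, apply Lemma 3 to its queries to obtain $B_t$ and $\mathcal C_t$. Then $|B_t|\le\epsilon n/6$ and $|\mathcal C_t|\le m+1\le n$. For $Q\in\mathcal C_t$ define

$$d^{t,Q}(X)=s\,|X\setminus(B_t\cup Q)|+\kappa\,|Q\setminus X|,\qquad Z_t(X)=\sum_{Q\in\mathcal C_t}e^{-\sigma d^{t,Q}(X)}.$$

A query $X$ recorded in epoch $t$ receives the answer $\min\{1-e^{-a(X)/k},\,1-\epsilon\}$, where

$$a(X)=\gamma_1|X|-\frac1\sigma\ln\Big(\xi^t+\sum_{i<t}\xi^iZ_i(X)\Big)\le\gamma_1|X|+Wt.\tag{4}$$

This uses only completed epochs. Note that $a(\emptyset)=0$.

**Claim 5** *For all $t$ and $X$,*

$$Z_t(X)\le(1+\xi)\exp\Big(-\sigma(s-\kappa)\min_{Q\in\mathcal C_t}|X\setminus(B_t\cup Q)|\Big)\le1+\xi.$$

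*If $X$ is recorded in epoch $t$, then $Z_t(X)\ge1$.*

*Proof* Put $X'=X\setminus B_t$. Then $d^{t,Q}(X)=\kappa|X'\triangle Q|+(s-\kappa)|X'\setminus Q|$. By Lemma 3(a), at most one $Q$ satisfies $|X'\triangle Q|\le r/2$. Hence

$$\sum_Qe^{-\sigma\kappa|X'\triangle Q|}\le1+ne^{-\sigma\kappa r/2}\le1+\xi.$$

If $X$ is recorded in epoch $t$, then $X'\in\mathcal C_t$ and $d^{t,X'}(X)=0$. ∎

### 4.3 Planting the optimal set

Two distinct elements are *neighbours* if they lie together in a member of some $\mathcal C_t$. Let $A(j)$ be the set of neighbours of $j$. Lemma 3(b) gives $|A(j)|\le JK^2\le kK^2$.

**Claim 6** *There is a set $O$ of size $k$ such that:*

*(a) $|O\cap B_t|\le\epsilon k$ for all $t$;*

*(b) each recorded query meets $\{o\}\cup A(o)$ for at most one $o\in O$.*

*Moreover, the sets $\{o\}\cup A(o)$ with $o\in O$ are pairwise disjoint.*

*Proof* Choose $O$ uniformly at random and let $h=\lceil\epsilon k\rceil$. For each $t$,

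$$\Pr[|O\cap B_t|\ge h]\le\binom kh(\epsilon/6)^h\le(e/6)^h\le2^{-\epsilon k}.$$

So (a) fails with probability at most $k2^{-\epsilon k}$.

A recorded query $X$ meets $\{o\}\cup A(o)$ exactly when $o\in X\cup\bigcup_{j\in X}A(j)$. This union has at most $2kK^3$ elements, so it contains two elements of $O$ with probability at most $2k^4K^6/n^2$. There are at most $nk$ recorded queries. Thus (b) fails with probability at most $2k^5K^6/n=O(\log^6k/k)$. For large $k$ the two failure probabilities sum to less than 1.

Finally, an element common to two of the sets $\{o\}\cup A(o)$ would be a neighbour of some element. It would then lie in a recorded query, contradicting (b). ∎

Fix such a set $O$. For $X\subseteq N$ let

$$n_1=|X\cap O|,\qquad n_2=|\{o\in O:X\cap A(o)\ne\emptyset\}|,\qquad n_3=|\{o\in O\setminus X:X\cap A(o)\neq\emptyset\}|,$$

and define

$$u(X)=\gamma_1|X\setminus O|-\mu n_2,\qquad v(X)=n_1+\mu n_3.$$

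For $j\notin X$, their marginal gains and an auxiliary number $c_X(j)$ are as follows.

| Case | $u_X(j)$ | $v_X(j)$ | $c_X(j)$ |
|---|---|---|---|
| $j\in O$, $X\cap A(j)=\emptyset$ | $0$ | $1$ | $1$ |
| $j\in O$, $X\cap A(j)\ne\emptyset$ | $0$ | $1-\mu$ | $1-\mu$ |
| $j\in A(o)$ for some $o\in O$ with $X\cap A(o)=\emptyset$ | $\gamma_1-\mu$ | $\mu$ if $o\notin X$, otherwise $0$ | $1-\sigma$ |
| any other $j$ | $\gamma_1$ | $0$ | $1-\sigma$ |

Thus $u$ and $v$ are monotone, $v$ is submodular, and $v\le k$. Also $c_X(j)$ is nonincreasing in $X$, and

$$u_X(j)+v_X(j)\le c_X(j).\tag{5}$$

Let $g$ be the soft minimum from Lemma 2, with parameter $\sigma$, of the functions

$$p^{t,Q}(X)=\gamma_1|X|+d^{t,Q}(X)+Wt\qquad(0\le t<J,\ Q\in\mathcal C_t)$$

and

$$p^*(X)=u(X)+\rho v(X)+WJ+1.$$

Each $p^{t,Q}$ is affine. The gain of $j$ in it is $\gamma_1$ for $j\in B_t$, is $\gamma_1-\kappa$ for $j\in Q$, and is $1-\sigma$ otherwise. Since $\rho(1-\mu)\ge\gamma_1$, the gain of an element of $O$ in $p^*$ is at least $\gamma_1$. All marginal gains of all these functions lie in $[\gamma_1-\mu,\,1-\sigma]$.

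Call $X$ *high* if $v(X)>\Lambda$, and *low* otherwise. Supersets of high sets are high. By Claim 6(b), a recorded query has $v(X)\le1$ and $n_2\le1$, so it is low. Define

$$\varphi(X)=\begin{cases}a(X)&\text{if $X$ is recorded},\\ p^*(X)&\text{if $X$ is high},\\ g(X)&\text{otherwise}.\end{cases}$$

**Claim 7** *If $v(X)\ge\Lambda-1$, then $0\le p^*(X)-g(X)\le\zeta$. For every $X$ we have $0\le\varphi(X)-g(X)\le\zeta$.*

*Proof* Put

$$d^*=p^*(X)-\gamma_1|X|=(s-\sigma)n_1-\mu n_2+\rho\mu n_3+WJ+1.$$

Since $e^{-\sigma W}=\xi$,

$$g(X)=\gamma_1|X|-\frac1\sigma\ln Z,\qquad Z=\sum_{t<J}\xi^tZ_t(X)+e^{-\sigma d^*}.$$

Suppose $v(X)\ge\Lambda-1$. By Claim 6, $|X\setminus(B_t\cup Q)|\ge n_1-\epsilon k-1$ for all $t$ and $Q\in\mathcal C_t$. Since $n_3\le n_2$ and $WJ\le\epsilon k$, we also have $d^*\le(s-\sigma)n_1-2\sigma\mu n_3+\epsilon k+1$. Claim 5 now gives

$$e^{\sigma d^*}\sum_t\xi^tZ_t(X)\le3\exp\big(-\sigma[(\sigma-\kappa)v(X)-2\epsilon k-2]\big)\le3e^{-2\sigma W}\le\xi.$$

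Here we used $(\sigma-\kappa)v(X)\ge5\epsilon k-1$ and $3\epsilon k-3\ge2W$. Therefore $0\le p^*(X)-g(X)\le\xi/\sigma\le\zeta$. This proves the first assertion, and the second one for high sets.

Suppose $X$ is recorded in epoch $t$, and let $\hat Z\ge\xi^t$ be the argument of the logarithm in (4). Since $n_2\le1$ and $s\ge\sigma$, we have $d^*\ge WJ$, so $e^{-\sigma d^*}\le\xi^{t+1}$. By Claim 5,

$$0\le Z-\hat Z\le\xi^{t+1}+(1+\xi)\sum_{i>t}\xi^i+\xi^{t+1}\le5\xi\hat Z.$$

Hence $0\le a(X)-g(X)\le5\xi/\sigma=\zeta$. ∎

### 4.4 The function and its two ratios

Define

$$\delta(X)=\frac{\max\{v(X)-\Lambda,0\}}k,\qquad\psi(X)=\varphi(X)-\rho k\delta(X),\qquad M(X)=e^{-\psi(X)/k},$$

$$F(X)=1-M(X)\big(1-\delta(X)\big).$$

Then $F(\emptyset)=0$ and $0\le\delta<1$. On low sets $\psi=\varphi$, and on high sets $\psi=u+\rho\Lambda+WJ+1$. The gains of $F$ are governed by

$$R_X(T)=(1-\delta(X))\,\psi_X(T)+k\,\delta_X(T).$$

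Substituting the definitions gives

$$R_X(T)=\varphi_X(T)+2\sigma k\,\delta(X\cup T)\qquad\text{for low }X,\tag{6}$$

$$R_X(j)=(1-\delta(X))\,u_X(j)+v_X(j)\qquad\text{for high }X.\tag{7}$$

**Claim 8** *The functions $\psi$ and $F$ are monotone, and $F(X)\ge1-\epsilon$ whenever $|X|>K$. Moreover,*

$$kF_X(T)\le M(X)R_X(T),\qquad kF_X(j)\ge(1-2/k)\,M(X)R_X(j).\tag{8}$$

*Proof* Let $j\notin X$. There are three cases.

If $X\cup\{j\}$ is low, Lemma 2(b) and Claim 7 give $\psi_X(j)\ge\gamma_1-\mu-\zeta\ge\gamma/2$. If $X$ is high, then $\psi_X(j)=u_X(j)\ge0$, and this is at least $\gamma/2$ for $j\notin O$. If $X$ is low and $X\cup\{j\}$ is high, then $v(X)>\Lambda-1>1$, so $X$ is not recorded. In this case

$$\psi(X)=g(X)\le p^*(X)\le u(X)+\rho\Lambda+WJ+1\le\psi(X\cup\{j\}).$$

So $\psi$ is monotone. Since $\delta$ is monotone, so is $F$. In every case $\psi_X(j)\le\varphi_X(j)\le1+\zeta\le2$.

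A chain from $\emptyset$ to $X$ passes from low to high at most once. Hence $\psi(X)\ge\frac\gamma2(|X|-k-1)$. For $|X|>K$ this gives $M(X)\le\epsilon$, and so $F(X)\ge1-\epsilon$.

Finally, with $z=\psi_X(T)/k\ge0$,

$$F_X(T)=M(X)\big[(1-\delta(X))(1-e^{-z})+e^{-z}\delta_X(T)\big].$$

Both parts of (8) follow from $ze^{-z}\le1-e^{-z}\le z$, using $z\le2/k$ when $T=\{j\}$. ∎

**Claim 9** *Let $j\notin X$. Then $R_X(j)\le c_X(j)+\zeta$. If $X$ is low, then also $R_X(j)\ge\gamma c_X(j)+\epsilon-2\zeta$.*

*Proof* We begin with the upper bound. For high $X$ it follows from (5) and (7). If $X\cup\{j\}$ is low, then $R_X(j)=\varphi_X(j)\le1-\sigma+\zeta$, and $1-\sigma\le c_X(j)$. In the remaining case, Claim 7 gives $\varphi(X)\ge p^*(X)-\zeta$. By (6),

$$R_X(j)\le p^*_X(j)+\zeta+2\sigma v_X(j)=u_X(j)+v_X(j)+\zeta,$$

and (5) applies.

For the lower bound, (6) and Claim 7 give $R_X(j)\ge g_X(j)-\zeta$. So it suffices to show that $g_X(j)\ge\gamma c_X(j)+\epsilon-\zeta$.

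If $j\notin O$, Lemma 2(b) gives $g_X(j)\ge\gamma_1-\mu=\gamma(1-\sigma)+\epsilon$.

If $j\in O$ and $X\cap A(j)\ne\emptyset$, the same lemma gives $g_X(j)\ge\gamma_1-\kappa=\gamma(1-\mu)+\epsilon$.

Now let $j\in O$ and $X\cap A(j)=\emptyset$. The gain of $j$ is below $\gamma_1$ only in the functions $p^{t,Q}$ with $j\in Q$. Such a set $Q$ is contained in $\{j\}\cup A(j)$, so it is disjoint from $X$. Also $|Q|>r$, because $\emptyset\in\mathcal C_t$. Therefore

$$p^{t,Q}(X)=p^{t,\emptyset}(X)+\kappa|Q|\ge p^{t,\emptyset}(X)+\kappa r.$$

In the distribution of Lemma 2, these functions together have probability at most $ne^{-\sigma\kappa r}\le\xi$. It follows that

$$E_X\,e^{-\sigma p_X(j)}\le e^{-\sigma\gamma_1}(1+\xi e^{\sigma\kappa})\le e^{-\sigma\gamma_1}(1+3\xi).$$

By Lemma 2(a), $g_X(j)\ge\gamma_1-3\xi/\sigma\ge\gamma+\epsilon-\zeta$. ∎

**Claim 10** $F\in\mathcal F(\gamma,\beta)$.

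*Proof* We check Definitions 1 and 2 at a set $S$, using that $M$ is nonincreasing.

*Suppose $S$ is high.* Let $S\subseteq T$ and $j\notin T$. The table shows that $u_S(j)\ge(1-\mu/\gamma_1)u_T(j)\ge(1-\sigma)u_T(j)$. Since $v$ is submodular and $\delta$ is monotone, (7) gives $R_S(j)\ge(1-\sigma)R_T(j)$. By (8), for large $k$,

$$F_S(j)\ge(1-2/k)(1-\sigma)F_T(j)\ge\beta F_T(j).$$

This gives Definition 1 at $S$, because $\beta>\gamma$. Summing along a chain gives Definition 2 at $S$.

*Suppose $S$ is low.* Let $S\subseteq T$ and $j\notin T$. We have $\gamma c_S(j)+\epsilon\le1$ and $\epsilon-3\zeta=\epsilon/4\ge2/k$. By (8) and Claim 9,

$$\begin{aligned}kF_S(j)&\ge M(S)\big(\gamma c_S(j)+\epsilon-2\zeta-2/k\big)\\&\ge\gamma M(T)\big(c_T(j)+\zeta\big)\ \ge\ \gamma kF_T(j).\end{aligned}$$

So Definition 1 holds at $S$.

For Definition 2, let $T$ be nonempty and disjoint from $S$. Every function $p$ in the soft minimum satisfies $p_S(T)\le\sum_{j\in T}(p_S(j)+\mu)$. Indeed, the $p^{t,Q}$ are affine, $v$ is submodular, and the gain of an element in $u$ varies by at most $\mu$. Lemma 2(a) and (c) then give

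$$g_S(T)\le\sum_{j\in T}\big(g_S(j)+\mu+\sigma/2\big).$$

Since $S$ is low, $k\delta(S\cup T)\le v_S(T)\le|T|$. Using (6), Claim 7 and $g_S(j)\le R_S(j)+\zeta$, we obtain

$$R_S(T)\le\sum_{j\in T}\big(R_S(j)+\mu+\sigma/2+2\zeta+2\sigma\big)\le\sum_{j\in T}\big(R_S(j)+4\sigma\big).$$

Claim 9 gives $R_S(j)\ge\gamma/2$, so $R_S(T)\le(1+8\sigma/\gamma)\sum_{j\in T}R_S(j)$. By (8), the choice of $\sigma$, and for large $k$,

$$\sum_{j\in T}F_S(j)\ge\frac{1-2/k}{1+8\sigma/\gamma}\,F_S(T)\ge\beta F_S(T).$$

This is Definition 2 at $S$. ∎

*Proof of Theorem 2* Let $f=\min\{F,1-\epsilon\}$. By Claim 10 and Lemma 1(c), $f\in\mathcal F(\gamma,\beta)$.

The function $f$ agrees with every answer given. For recorded queries this holds by the definition of $\varphi$, and for larger queries it holds by Claim 8. Hence the algorithm, run on $f$, returns the same set $S$ as it did against the adversary.

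The set $S$ is recorded and $|S|\le k$. By (4), $a(S)\le\gamma_1k+WJ\le(\gamma+2\epsilon)k$, and so

$$f(S)\le1-e^{-\gamma-2\epsilon}\le1-e^{-\gamma}+2\epsilon.$$

On the other hand, $v(O)=k$, $M(O)\le1$ and $\Lambda/k\ge\epsilon$. Therefore $\mathrm{OPT}\ge f(O)\ge1-\Lambda/k\ge1/2$, and

$$\frac{f(S)}{\mathrm{OPT}}\le1-e^{-\gamma}+C\epsilon,\qquad C=2+\frac{10}{\sigma-\kappa}.$$

Now set $\epsilon_2=(\sigma-\kappa)/10$ and let $k^{-1/2}\le\epsilon\le\epsilon_2$. Apply the construction with $\epsilon/(2C)$ in place of $\epsilon$, which is at least $k^{-2/3}$ for large $k$. Every deterministic algorithm making at most $Jm-2$ queries then has ratio below $1-e^{-\gamma}+\epsilon$ on some function in $\mathcal F(\gamma,\beta)$. The bound (3) completes the proof. ∎
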